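# The price of not resampling in optimization without a metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical bandits can optimize a noisy function that is smooth only along one branch of a partitioning. The algorithms with proven guarantees in this setting evaluate the same point many times. We ask what can be achieved if each point may be evaluated at most $m$ times. In expectation, nothing is lost: we prove that the original HOO attains its usual regret bound, which settles a question of Shang, Kaufmann, and Valko (2019). In probability, the loss is large, and we determine it up to logarithmic factors. With budget $n$, near-optimality dimension $d$, and fixed $m$, the minimax probability of missing a small fixed accuracy is
$$n^{-\frac12\left(1-\left(\frac{d}{d+2}\right)^m\right)}.$$
For $d>0$, every additional replicate improves the exponent, but no fixed number of replicates reaches $1/2$. In contrast, under a weak Lipschitz condition, the probability is exponentially small already for $m=1$. We also give the rate when $m$ and the accuracy vary with $n$. It is attained, without knowing the smoothness, by a tree search that tests higher moments of the function in each cell.

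**Keywords:** continuously-armed bandits, black-box optimization, replication, minimax lower bounds

## 1. Introduction

In noisy *global optimization*, a learner spends $n$ evaluations on an unknown function $f:\mathcal X\to[0,1]$ and then recommends a point. *Hierarchical bandits* organize the search along a tree of nested cells, and they assess a cell in one of two ways. HOO (Bubeck et al., 2011) averages rewards collected at different points of the cell. HCT (Azar et al., 2014) *replicates*, that is, it evaluates one representative point repeatedly.

Under a Lipschitz-type condition, this choice matters little, because the points of a good cell have similar values. The *metricless* assumption of Grill et al. (2015) constrains only the cells that contain one maximizer. Any other cell can have an excellent average and still hide very bad points. Grill et al. (2015, Section 2.2) accordingly regard the weak Lipschitz condition as the price for HOO's freedom to sample anywhere. Shang et al. (2019) analyze HCT under the metricless assumption and leave the case of HOO open. Their wrapper GPO replicates again in its cross-validation phase, and so does StroquOOL (Bartlett et al., 2019). In these methods, the number of evaluations of a single point grows polynomially with $n$.

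We ask whether replication is necessary and *how much each replicate is worth*. We allow at most $m$ evaluations per point and obtain three results.

- **Expected regret needs no replication.** HOO satisfies its usual bound under the metricless assumption, however it chooses points within cells.
- **A few replicates improve the confidence polynomially.** An expected regret bound and Markov's inequality give a failure probability of about $n^{-1/(d+2)}$. Our algorithm obtains the rate in the abstract. For $d=2$ and $m=1,2,3$, this rate is $n^{-1/4}$, $n^{-3/8}$, $n^{-7/16}$.
- **These rates are optimal**, even for a learner that knows all the parameters and decides adaptively which points to replicate.

To our knowledge, this question has not been studied before. The closest result is due to Jamieson et al. (2016). They show that finding a biased coin of frequency $\alpha$ costs order $\alpha^{-2}$ flips, instead of $\alpha^{-1}$, when each coin is flipped a small fixed number of times. The same mechanism underlies our limiting exponent $1/2$. The dependence on $m$ and $d$ comes from the tree and has no counterpart there. Gaucher (2020) studies cumulative regret when each arm can be pulled once, under a Lipschitz-type condition. Binois et al. (2019) study replication for Gaussian process surrogates.

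We use several existing ideas. The fact that $m$ flips per coin reveal $m$ moments of a population of coins is the basis of Tian et al. (2017). Lower bounds from priors with matching moments appear in Lepski et al. (1999) and Cai and Low (2011). Our first phase is successive elimination (Even-Dar et al., 2006) on a tree. Discarding a candidate whose rewards contradict its promised regret is familiar from model selection (Pacchiano et al., 2020). Running parallel instances and then validating them is the design of GPO.

**Paper outline** Section 2 gives the setting and the main theorem. Section 3 analyzes HOO. Section 4 introduces the moment tests, and Section 5 makes them adaptive to the smoothness. Section 6 presents the lower bound, which is proved in Appendix A.

## 2. Local smoothness with limited replication

At round $t\le n$, the learner picks $x_t\in\mathcal X$ and observes $r_t\in[0,1]$, whose conditional mean given $x_t$ and the past is $f(x_t)$. It then recommends any point $x(n)$, evaluated or not. Let $f^\star\triangleq\max f$ and $\Delta\triangleq f^\star-f$. The simple and cumulative regrets are
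$$S_n\triangleq\Delta(x(n)),\qquad R_n\triangleq\sum_{t=1}^n\Delta(x_t).$$
A possibly randomized algorithm is **$m$-limited** if, almost surely, it evaluates no point more than $m$ times. We write $\lambda[g]$ for $\int g\,d\lambda$.

### 2.1. Covering tree and function class

The partitioning $\mathcal P$ is a $K$-ary tree of measurable cells, with $K\ge2$. Its root is $\mathcal X$, and each cell is the disjoint union of its children. Each cell $P$ carries an atomless probability distribution $\lambda_P$ from which we can draw fresh points. The standard example is the $K$-adic partitioning of $[0,1)$.

**Assumption 1 (Grill et al., 2015)** *For some maximizer $x^\star$ and every $h\ge0$, we have $\Delta\le\nu\rho^h$ on the depth-$h$ cell containing $x^\star$. Here $\nu>0$ and $\rho\in(0,1)$.*

We call the cells containing $x^\star$ *optimal*. Let $\mathcal N_h(\varepsilon)$ count the depth-$h$ cells on which $\inf\Delta\le\varepsilon$.

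**Definition 1** *The class $\mathcal F=\mathcal F(\nu,\rho,C,d)$ consists of the measurable $f:\mathcal X\to[0,1]$ that satisfy Assumption 1 and $\mathcal N_h(3\nu\rho^h)\le C\rho^{-dh}$ for all $h$.*

Since $\mathcal N_h\le K^h$, only the range $0\le d\le d_{\max}\triangleq\log K/\log(1/\rho)$ is of interest.

The symbols $\lesssim$, $\asymp$, and $O(\cdot)$ hide constants that depend on $K,\nu,\rho,C,d$ and on the quantities $k,\nu_{\max}$ introduced below. These constants never depend otherwise on $n,m,\varepsilon$, or $f$. For any constant $A$,
$$\mathcal N_h(A\rho^h)\lesssim\rho^{-dh}.\tag{1}$$
Indeed, if $A\rho^l\le3\nu$ and $h\ge l$, every cell counted on the left descends from a cell counted by $\mathcal N_{h-l}(3\nu\rho^{h-l})$.

### 2.2. The minimax failure probability

Throughout, $n\ge3$ and $1\le m<n^{2/(d+2)}$. Larger values of $m$ already accommodate HCT, up to logarithmic factors. With the convention $0^0=1$, define
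$$\theta\triangleq\frac d{d+2},\qquad\sigma\triangleq\frac1{\sqrt m},\qquad v_j\triangleq\sigma\left(\frac{n^{-1/(d+2)}}{\sigma}\right)^{\theta^{j-1}}.$$
The scales $v_1\le v_2\le\dots\le\sigma$ start at the usual rate $v_1=n^{-1/(d+2)}$ and tend to the accuracy $\sigma$ of $m$ replicates. Set $\pi_0\triangleq1$. Summing a geometric series in the exponent gives, for $j\ge1$,
$$\pi_j\triangleq\frac{v_1\cdots v_j}{\sigma^j}=\sqrt{\frac{m\,v_j^{-d}}n}=n^{-(1-\theta^j)/2}\,m^{(1+\theta+\dots+\theta^{j-1})/2}.\tag{2}$$

**Theorem 2** *Consider the $K$-adic partitioning of $[0,1)$. There are $C_0,c_0>0$, depending only on $K,\nu,\rho$, with the following property. Let $C\ge C_0$, $0\le d\le d_{\max}$, and*
$$v_1\le\varepsilon\le\frac{c_0}{\min\{m,\sqrt{m\log n}\}}.$$
*Let $k$ be the number of indices $j\le m$ with $v_j\le\varepsilon$. Then*
$$\prod_{j=1}^m\min\Big\{1,\frac{v_j}\varepsilon\Big\}\;\lesssim\;\inf_{m\text{-limited}}\ \sup\ \mathbb P[S_n>\varepsilon]\;\lesssim\;(\log n)^{3k}\prod_{j=1}^m\min\Big\{1,\frac{v_j}\varepsilon\Big\},$$
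*where the supremum is over $f\in\mathcal F$ and over reward distributions.*

Theorem 2 combines Theorems 8 and 9 below. On logarithmic axes, the optimal tail is piecewise linear, and its slope drops by one at each of $v_1,\dots,v_m$.

The number $k$ is bounded whenever $m$ is. It is also bounded whenever $\varepsilon\sqrt m\le n^{-\kappa}$ for a fixed $\kappa>0$, because $v_j/\sigma\ge n^{-\theta^{j-1}/2}$. The theorem is thus sharp up to logarithms for polynomially growing $m$ as well. For fixed $m$ and $\varepsilon$, identity (2) gives the following.

**Corollary 3** *In the setting of Theorem 2, fix $m$ and $0<\varepsilon\le c_0/m$. Up to logarithmic factors, the minimax failure probability is $n^{-(1-\theta^m)/2}$. Equivalently, confidence $1-\delta$ costs $\delta^{-2/(1-\theta^m)}$ evaluations.*

## 3. HOO under local smoothness with respect to $\mathcal P$

### 3.1. Description of HOO

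Consider a cell $P$ of depth $h\ge1$. Let $T_P(t)$ be the number of rounds up to $t$ whose path visits $P$, and let $\widehat\mu_P(t)$ be their average reward. HOO uses
$$U_P(t)\triangleq\widehat\mu_P(t)+\sqrt{\frac{2\log t}{T_P(t)}}+\nu\rho^h,\qquad B_P(t)\triangleq\min\Big\{U_P(t),\max_{P'\text{ child of }P}B_{P'}(t)\Big\}.$$
Both values are $+\infty$ for unvisited cells. In round $t+1$, HOO descends from the root through children of largest $B$-value until it reaches an unvisited cell $P$. It then evaluates an arbitrary point of $P$. If that point is drawn from $\lambda_P$, then HOO is $1$-limited.

### 3.2. Analysis of HOO

**Theorem 4** *For every $f\in\mathcal F$ and every rule for choosing points within cells, HOO with parameters $(\nu,\rho)$ satisfies*
$$\mathbb E[R_n]\lesssim(\log n)^{1/(d+2)}\,n^{(d+1)/(d+2)}.$$

We keep the tree decomposition of Bubeck et al. (2011). Their analysis needs every point of a near-optimal cell to be good, which fails under Assumption 1. We use instead that $\widehat\mu_P$ records the rewards actually collected, so a cell stops being selected once they are too low.

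**Proof** Let $H$ be the smallest integer with $\rho^H\le(\log n/n)^{1/(d+2)}$, and let $L\triangleq\log(K^{H+1}n^2)\lesssim\log n$. Let $R_P(t)$ be the regret of the rounds up to $t$ that visit $P$. Apply the Azuma–Hoeffding inequality to the successive visits of each cell. With probability $1-O(n^{-1/2})$, both of the following hold.

1. $U_P(t)\ge f^\star$ for all optimal $P$ and all $t\ge\sqrt n$. For each $t$, there are at most $t$ depths and $t$ counts to consider, and each pair fails with probability at most $t^{-4}$.
2. $|T_P(t)(f^\star-\widehat\mu_P(t))-R_P(t)|\le\sqrt{LT_P(t)}$ for all $t\le n$ and all visited $P$ of depth at most $H$.

Work on this event, and let $t\ge\sqrt n$. Induction upward from the first unvisited optimal cell gives $B_P(t)\ge f^\star$ for every optimal $P$. The $B$-values do not decrease along the selected path. Hence every cell visited in round $t+1$ has $U_P(t)\ge f^\star$.

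Call a cell *late* if it is visited in such a round. For a late cell of depth $h\le H$, apply the last inequality and property 2 just before its final visit. With $T_P\triangleq T_P(n)$, we get
$$R_P(n)\le\nu\rho^hT_P+(\sqrt2+1)\sqrt{LT_P}+1\le\nu\rho^hT_P+4\sqrt{LT_P}.\tag{3}$$

Call a depth-$h$ cell *good* if $\inf_P\Delta\le3\nu\rho^h$, and *bad* otherwise. Parents of good cells are good. Let $\Gamma$ consist of the good cells of depth $H$ and the bad cells of depth at most $H$ that have a good parent. Every round either visits exactly one cell of $\Gamma$ or ends at a good cell of depth less than $H$. We bound the contributions separately.

- At most one round ends at any given cell, so there are $O(L\rho^{-dH})$ rounds of the second kind.
- The cells of $\Gamma$ that are not late account for at most $\sqrt n+1$ rounds.
- A late bad cell has $R_P(n)\ge3\nu\rho^hT_P$. Then (3) gives $T_P\le4L/(\nu\rho^h)^2$ and $R_P(n)\le12L/(\nu\rho^h)$. At depth $h$, the set $\Gamma$ has at most $KC\rho^{-dh}$ such cells.
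- By (3) and Cauchy–Schwarz, the late good cells of depth $H$ contribute at most $n\nu\rho^H+4\sqrt{LnC\rho^{-dH}}$.

Therefore
$$R_n\lesssim\sqrt n+L\rho^{-(d+1)H}+n\rho^H+\sqrt{Ln\rho^{-dH}},$$
which has the claimed order. The complementary event adds $O(\sqrt n)$ to the expectation. ■

Recommending a uniformly chosen past point gives $\mathbb P[S_n>\varepsilon]\lesssim(\log n/n)^{1/(d+2)}/\varepsilon$ by Markov's inequality. By Theorem 2, no $1$-limited algorithm improves on this, apart from the logarithm.

## 4. MCT, a tree search that tests moments

On an optimal cell of depth $h$, Assumption 1 gives
$$\Delta^j\le\nu\rho^h\,\Delta^{j-1}\qquad\text{for all }j\ge1.$$
Inequality (3) says that HOO enforces the case $j=1$, on average, in every cell it uses. With $k$ replicates, we can enforce the cases $j\le k$. This is the idea of MCT (**m**oment **c**onfidence **t**ree).

From now on, we replace each reward $r_t$ by a coin flip of bias $r_t$. Evaluations at $x$ are then independent Bernoulli variables of mean $f(x)$.

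### 4.1. Description of MCT

The first phase prunes the tree and locates $f^\star$. It takes a decreasing sequence of resolutions $w=(w_h)$.

> **Algorithm 1: Prune**$(w,L,n_1)$
>
> For $h=0,1,\dots$:
> 1. The candidates are the root if $h=0$, and the children of the cells of $\mathcal S_{h-1}$ otherwise.
> 2. If step 3 would bring the total number of evaluations above $n_1$, stop and set $H\leftarrow h-1$.
> 3. For each candidate $P$, average the rewards at $\lceil L/w_h^2\rceil$ independent draws from $\lambda_P$.
> 4. Let $\mu_h$ be the largest average. Let $\mathcal S_h$ contain the candidates with average at least $\mu_h-3w_h$.

**Lemma 5** *With probability at least $1-2n_1e^{-2L}$, the following holds for all $h\le H$. First, $\mu_h\le f^\star+w_h$. Second, provided that $w_l\ge\nu\rho^l$ for all $l$, the set $\mathcal S_h$ contains the optimal cell, $\mu_h\ge f^\star-2w_h$, and $\lambda_P[\Delta]\le6w_h$ for all $P\in\mathcal S_h$.*

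**Proof** At most $n_1$ cells are sampled. By Hoeffding's inequality, with the stated probability, every average is within $w_h$ of $\lambda_P[f]$. This gives the first claim. An optimal candidate has average at least $f^\star-2w_h\ge\mu_h-3w_h$, so the optimal cells survive by induction. Every survivor has $\lambda_P[f]\ge\mu_h-4w_h\ge f^\star-6w_h$. ■

Suppose in addition that $L\ge1$ and $w_h\asymp\rho^h$ at the depths concerned. Then (1) gives
$$|\mathcal S_h|\lesssim w_h^{-d},\qquad\text{and completing depths }0,\dots,h\text{ costs }O\big(Lw_h^{-(d+2)}\big).\tag{4}$$

**Remark (two easy cases)** Take $w_h=\nu\rho^h$ and $L=\log(2n/\delta)$, and stop once $12w_h\le\varepsilon$. This costs $O(\varepsilon^{-(d+2)}\log(n/\delta))$ evaluations. Under the weak Lipschitz assumptions of Bubeck et al. (2011), two points $x,y$ of a depth-$h$ cell satisfy $\Delta(y)\le\Delta(x)+\max\{\Delta(x),\nu\rho^h\}$. Every point of a surviving cell is then $\varepsilon$-optimal with probability $1-\delta$, and $m=1$ suffices. Without that condition, we can replace $\lambda_P$ by a point mass, as HCT does. The surviving representatives are then $\varepsilon$-optimal, and $m=O(\varepsilon^{-2}\log(n/\delta))$ suffices. The polynomial cost in Corollary 3 thus arises only when the metric and the replicates are both missing.

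For the second phase, fix an integer $1\le k\le m$ and set
$$L\triangleq2\log n,\quad N\triangleq\lceil\log n\rceil,\quad n_1\triangleq\Big\lfloor\frac n{3N}\Big\rfloor,\quad n_2\triangleq\Big\lfloor\frac{n_1}m\Big\rfloor,\quad s\triangleq2\sqrt{\frac L{\lfloor m/k\rfloor}}.$$
Note that $\sigma\le s\lesssim\sigma\sqrt{\log n}$.

To *probe* a point $x$ at level $u$, we collect $k$ groups of $\lfloor m/k\rfloor$ evaluations of $x$, with averages $\bar r_1,\dots,\bar r_k$. With $\operatorname{clip}$ denoting the projection onto $[-1,1]$, we compute
$$Y_0\triangleq1,\qquad Y_j\triangleq\prod_{l=1}^j\operatorname{clip}\Big(\frac{u-\bar r_l}s\Big).$$
Let $G_u(x)\triangleq\mathbb E[Y_1\mid x]$. By independence, $\mathbb E[Y_j\mid x]=G_u(x)^j$.

> **Algorithm 2: MCT**$(w)$
>
> Run Prune$(w,L,n_1)$. Set $u\leftarrow\mu_H+3w_H$ and $a_h\leftarrow\min\{1,6w_h/s\}$. Initially, no cell is closed.
>
> For $t=1,\dots,n_2$:
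> 1. Choose any $P_t\in\mathcal S_H$ that is not contained in a closed cell. If there is none, return $\lambda_{\mathcal X}$.
> 2. Draw a point from $\lambda_{P_t}$ and probe it at level $u$, obtaining $Y_{t,0},\dots,Y_{t,k}$.
> 3. For each $h\le H$, let $P$ be the depth-$h$ cell containing $P_t$, and let $I_P\triangleq\{t'\le t:P_{t'}\subseteq P\}$. Close $P$ if, for some $1\le j\le k$,
> $$\sum_{t'\in I_P}(Y_{t',j}-a_hY_{t',j-1})>4\sqrt{L|I_P|}.$$
>
> Return the distribution $Q\triangleq n_2^{-1}\sum_t\lambda_{P_t}$.

### 4.2. Analysis of MCT

We first check that clipping is harmless. Let $\beta\triangleq2e^{-2L}=2n^{-4}$.

**Lemma 6** *If $y\triangleq(u-f(x))/s\ge-1/2$, then $\min\{y,1/2\}-\beta/s\le G_u(x)\le y+\beta/s$.*

**Proof** The variable $\zeta\triangleq(f(x)-\bar r_1)/s$ is centered and satisfies $|\zeta|\le1/s$. Hoeffding's inequality gives $\mathbb P[|\zeta|>1/2]\le\beta$. It remains to take expectations in
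$$\min\{y,\tfrac12\}+\zeta-|\zeta|\mathbf 1_{|\zeta|>1/2}\;\le\;\operatorname{clip}(y+\zeta)\;\le\;y+\zeta+|\zeta|\mathbf 1_{|\zeta|>1/2}.\qquad■$$

Let $\overline\Delta\triangleq\min\{\Delta/s,1/4\}$ and $\nu_{\max}\ge\max\{\nu,1\}$. We call $w$ *well tuned* if $w_h=\nu_{\max}\bar\rho^{\,h}$ with $\rho\le\bar\rho\le\rho+1/\log n$.

**Lemma 7** *Let $f\in\mathcal F$, let $w$ be well tuned, let $n$ exceed a large enough constant, and let $n_2\ge1$. With probability $1-O(1/n)$, MCT satisfies*
$$w_H\lesssim v_1\log n\qquad\text{and}\qquad Q[\overline\Delta^{\,j}]\lesssim(\log n)^j\pi_j\quad\text{for all }j\le k.$$

**Proof** We work on the event of Lemma 5.

**Step 1: Depth of the tree.** Depth $H$ was completed, so $w_H\ge n^{-1/2}$ and $H\lesssim\log n$. It follows that $w_h\asymp\rho^h$ for $h\le H+1$. Depth $H+1$ was not completed, so (4) gives $n_1\lesssim Lw_H^{-(d+2)}$. Hence $w_H\lesssim v_1\log n$.

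**Step 2: Optimal cells stay open.** Lemma 5 gives $w_H\le u-f^\star\le4w_H$. Write $G\triangleq G_u$. Since $\beta\le\min\{w_H,s/4\}$, Lemma 6 gives
$$G\ge\overline\Delta\ge0\ \text{ on }\mathcal X,\qquad G\le a_h\ \text{ on the optimal cell of depth }h\le H.$$
We apply Azuma–Hoeffding with a union bound over at most $n$ cells, $n$ counts, and $k$ moments. With probability at least $1-kn^2\beta$, at all times and for all $P\in\bigcup_h\mathcal S_h$ and $j\le k$,
$$\Big|\sum_{t\in I_P}\big(Y_{t,j}-\lambda_{P_t}[G^j]\big)\Big|\le2\sqrt{L|I_P|}.\tag{5}$$
On an optimal cell, $G^j-a_hG^{j-1}\le0$. By (5), such a cell is never closed, so all $n_2$ probes are made.

**Step 3: A recursion between moments.** Every visited $P\in\mathcal S_h$ was open before its last visit, and that visit adds at most $2$ to each test statistic. By (5), at the end of the run,
$$\sum_{t\in I_P}\lambda_{P_t}[G^j-a_hG^{j-1}]\le10\sqrt{L|I_P|}.$$
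Summing over $\mathcal S_h$ and using Cauchy–Schwarz, we get, for every $h\le H$,
$$Q[G^j]\le a_h\,Q[G^{j-1}]+10\sqrt{L|\mathcal S_h|/n_2}.\tag{6}$$

**Step 4: One depth for each moment.** For the $j$th moment, take the largest $h\le H$ with $w_h\ge v_j$. It exists because $w_0\ge1$. Either $h=H$ or $w_h<v_j/\bar\rho$, and in both cases $w_h\lesssim v_j\log n$. Moreover, $|\mathcal S_h|\lesssim v_j^{-d}$ and $L/n_2\lesssim m(\log n)^2/n$. By (2), inequality (6) becomes
$$Q[G^j]\lesssim\Big(\frac{v_j}\sigma\,Q[G^{j-1}]+\pi_j\Big)\log n.$$
Induction on $j$, together with $\overline\Delta\le G$, concludes the proof. ■

## 5. MPO, parallel optimization with limited replication

GPO selects among its instances by evaluating each recommendation many times, which is now forbidden. MPO (**m**oment **p**arallel **o**ptimization) validates the *distributions* returned by MCT instead. It compares their moments with the profiles
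$$\pi_j(\vartheta)\triangleq n^{-(1-\vartheta^j)/2}\,m^{(1+\vartheta+\dots+\vartheta^{j-1})/2},\qquad\vartheta\in[0,1].$$
These are continuous and nondecreasing in $\vartheta$. They satisfy $\pi_j(\theta)=\pi_j$ and $\pi_j(1)\ge1$.

> **Algorithm 3: MPO**$(n,m,k,\nu_{\max})$
>
> 1. For $i=1,\dots,N$, run MCT with $w_h=\nu_{\max}(i/(N+1))^h$. Record its output $Q_i$ and the value $u_i\triangleq\mu_H-w_H$.
> 2. Set $u_0\leftarrow\max_iu_i$.
> 3. For each $i$, probe $n_2$ fresh draws from $Q_i$ at level $u_0$. Let $\widehat b_{i,j}$ be the average of $Y_j$.
> 4. Let $\vartheta_i$ be the smallest $\vartheta\in[0,1]$ such that $\widehat b_{i,j}\le(\log n)^{j+1}\pi_j(\vartheta)$ for all $1\le j\le k$.
> 5. Choose $\hat\imath\in\arg\min_i\vartheta_i$ and recommend a draw from $Q_{\hat\imath}$.

If $n_2=0$, or if Prune cannot complete depth $0$, MPO recommends an arbitrary point. It uses at most $3Nn_1\le n$ evaluations. It is $m$-limited because all its draws come from atomless distributions. It needs none of $\rho$, $C$, $d$, or $\varepsilon$.

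**Theorem 8** *For any partitioning as in Section 2.1, any $f\in\mathcal F$, and any $0<\varepsilon\le\sigma$, MPO with $k\le m$ and $\nu_{\max}\ge\max\{\nu,1\}$ satisfies*
$$\mathbb P[S_n>\varepsilon]\lesssim(\log n)^{3k}\prod_{j=1}^k\min\Big\{1,\frac{v_j}\varepsilon\Big\}.$$

**Proof** The product is at least $\pi_k\ge\max\{\sqrt{m/n},(v_1/\sigma)^k\}$. In particular, events of probability $O(1/n)$ can be ignored. Let $\omega\asymp v_1\log n$ be the deterministic bound on $3w_H$ from Lemma 7. If $n$ is bounded, if $n_2=0$, or if $\omega>s/2$, then the claimed bound is at least a constant and there is nothing to prove. We exclude these cases.

Some instance $i^\star$ is well tuned. We work on the events of Lemma 5 for all instances and of Lemma 7 for $i^\star$. Then $f^\star-\omega\le u_0\le f^\star$. Let $G\triangleq G_{u_0}$ and $\eta\triangleq(\omega+\beta)/s\lesssim\pi_1\log n$. Lemma 6 and $G\le1$ give
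$$\overline\Delta-\eta\le G\le4\overline\Delta+\eta.\tag{7}$$
By Hoeffding's inequality and (2), with probability $1-O(1/n)$, for all $i$ and $j$,
$$|\widehat b_{i,j}-Q_i[G^j]|\le2\sqrt{L/n_2}\lesssim\pi_j\log n.\tag{8}$$

Lemma 7, (7), (8), and $\pi_1^j\le\pi_j$ imply $\widehat b_{i^\star,j}\lesssim(\log n)^j\pi_j$. For large $n$, this gives $\vartheta_{\hat\imath}\le\vartheta_{i^\star}\le\theta$. By monotonicity of the profiles and (8),
$$Q_{\hat\imath}[G^l]\lesssim(\log n)^{l+1}\pi_l\qquad\text{for all }l\le k.$$
These are one-sided bounds on moments that may be negative, but they suffice. Since $\pi_1^{j-l}\pi_l\le\pi_j$, inequality (7) gives
$$Q_{\hat\imath}[\overline\Delta^{\,j}]\le Q_{\hat\imath}[(G+\eta)^j]=\sum_{l=0}^j\binom jl\eta^{j-l}Q_{\hat\imath}[G^l]\lesssim(\log n)^{j+1}\pi_j.$$
Finally, $\Delta>\varepsilon$ implies $\overline\Delta\ge\varepsilon/(4s)$. Markov's inequality yields
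$$Q_{\hat\imath}(\Delta>\varepsilon)\lesssim(\log n)^{3j/2+1}\,\frac{v_1\cdots v_j}{\varepsilon^j}.$$
Minimizing over $0\le j\le k$ gives the theorem. ■

## 6. A matching lower bound

**Theorem 9** *Under the conditions of Theorem 2, for every $m$-limited algorithm there is an $f\in\mathcal F$ such that, with Bernoulli rewards,*
$$\mathbb P[S_n>\varepsilon]\gtrsim\frac{v_1\cdots v_k}{\varepsilon^k}.$$

We outline the argument here and give the full proof in Appendix A. We hide the maximizer in a random cell and consider its ancestors at resolutions of order $v_1,\dots,v_k,\varepsilon$. In the successive shells between these ancestors, we subtract independent random values from the function. Farther shells contain rarer and deeper holes, as deep as Assumption 1 permits.

The laws on the two sides of the $j$th boundary share their first $j-1$ moments. Distinguishing them takes about $m/\pi_j^2$ evaluations, and there are about $v_j^{-d}$ places to look. By (2), the product of these two numbers is $n$. With suitable constants, the learner therefore locates none of the ancestors. With constant probability, it recommends a point outside all of them. There, holes of depth greater than $\varepsilon$ have frequency of order $v_1\cdots v_k/\varepsilon^k$, and $m$ evaluations are too few to recognize one.

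## 7. Discussion

Without a metric, HOO and HCT satisfy the same bound on expected regret. What replication provides is confidence, and Theorem 2 quantifies how much.

Some questions remain. We have not optimized the logarithmic factors or the dependence on $k$, so our bounds do not resolve the transition near $\varepsilon\approx m^{-1/2}$. The hard functions oscillate at a scale chosen after the algorithm, and any known modulus of continuity would let nearby points act as replicates. The lower bound also relies on Bernoulli rewards. With additive noise of known law, a single evaluation carries information about higher moments, and the answer may differ.

## Appendix A. Detailed proof of the lower bound

### A.1. Preliminaries

Let $\gamma\triangleq\min\{\nu,1/2\}/2$ and require $c_0\le\min\{1/16,\gamma\rho/2\}$. Then $2\varepsilon\le\min\{\sigma/8,\gamma\rho\}$. For a small constant $a\in(0,1]$, fixed in Section A.4, set
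$$z_j\triangleq av_j\quad(1\le j\le k),\qquad z_{k+1}\triangleq2\varepsilon.$$
This sequence is nondecreasing. Define the depths $h_1\ge\dots\ge h_{k+1}\ge1$ by
$$\gamma\rho^{h_j+1}<z_j\le\gamma\rho^{h_j}.$$

### A.2. A chain of priors with matching moments

**Lemma 10** *There are finitely supported probability measures $M_1,\dots,M_{k+1}$ with the following properties, where $M_0$ denotes any point mass in $[0,z_1]$.*

1. *For $j\ge1$, $M_j$ is supported in $(z_1/2,z_j]$.*
2. *For $j\ge1$, $D_j\triangleq M_j-M_{j-1}$ vanishes on polynomials of degree less than $j$, and $|D_j|[z^j]\le2z_1\cdots z_j$.*
3. *$M_{k+1}(z>\varepsilon)\gtrsim z_1\cdots z_k/z_{k+1}^k$.*

**Proof** Let $V_j$ be uniform on the $k+1$ points $z_j(1-l/(2k+2))$, $0\le l\le k$. These points lie in $(z_j/2,z_j]$. We construct $M_j$ and $p_j>0$ such that $M_j\ge p_jV_j$, starting from $M_1\triangleq V_1$ and $p_1\triangleq1$.

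Given $M_j$ with $j\le k$, choose $j+1$ atoms $y_0,\dots,y_j$ of $V_j$, with Lagrange polynomials $\ell_0,\dots,\ell_j$. On $[0,z_{j+1}]$,
$$|\ell_l|\le A_j\triangleq\big((2k+2)z_{j+1}/z_j\big)^j.$$
The signed measure $I_j\triangleq\sum_lV_{j+1}[\ell_l]\,\delta_{y_l}$ agrees with $V_{j+1}$ on polynomials of degree at most $j$. Set
$$p_{j+1}\triangleq\frac{p_j}{(k+1)A_j},\qquad M_{j+1}\triangleq M_j+p_{j+1}(V_{j+1}-I_j).$$
Then $p_{j+1}|I_j|\le p_jV_j\le M_j$. Hence $M_{j+1}$ is a probability measure and $M_{j+1}\ge p_{j+1}V_{j+1}$. The claims on supports and polynomials follow.

By induction, $p_jz_j^j\le z_1\cdots z_j$, and the reverse inequality holds up to a factor depending only on $k$. This gives property 3. For $j\ge2$, it also gives
$$|D_j|[z^j]\le p_jz_j^j+p_{j-1}z_{j-1}^j\le2z_1\cdots z_j.$$
The bound for $j=1$ is immediate. ■

### A.3. The hard functions

Choose a subtree $\mathcal T$ of depth $h_1$ with $K^{\lceil hd/d_{\max}\rceil}$ cells at each depth $h$. This is possible by keeping, at each level, either one child or all children of every cell. Its levels satisfy
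$$\rho^{-dh}\le|\mathcal T_h|\le K\rho^{-dh},\qquad|\mathcal T_h|\ge2\ \text{ for }h\ge1,$$
except that the second property fails when $d=0$. In that case, we keep all $K$ children of the root and one child per cell thereafter, and both properties hold.

Let $h(x)$ be the depth of the deepest cell of $\mathcal T$ containing $x$. Define
$$q(x)\triangleq\tfrac34-\gamma\rho^{h(x)}\mathbf 1\{h(x)<h_1\}\in[\tfrac12,\tfrac34].$$
For $J\in\mathcal T_{h_1}$, let $J_i$ be its ancestor at depth $h_i$, so that $J=J_1\subseteq\dots\subseteq J_{k+1}$. Let $j(x)\triangleq\#\{i:x\notin J_i\}$. Thus $x\in J_i$ if and only if $i>j(x)$.

Let $x^\star$ be the left endpoint of $J$. Given a depth $\bar h\ge h_1$, we set $f\triangleq q-Z$, where $Z$ is defined as follows.

- On $J$, set $Z(x^\star)\triangleq0$ and otherwise $Z(x)\triangleq z_1\rho^{h'(x)-h_1}$. Here $h'(x)$ is the depth of the deepest cell containing both $x$ and $x^\star$.
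- Outside $J$, the function $Z$ is constant on each cell of depth $\bar h$. Its values on these cells are independent, with laws $M_{j(x)}$.

Every realization takes values in $[3/8,3/4]$ and has $f^\star=f(x^\star)=3/4$.

**Lemma 11** *Every realization of $f$ belongs to $\mathcal F$ if $C\ge C_0(K,\nu,\rho)$.*

**Proof** Let $x$ lie in the optimal cell of depth $h$. If $x\in J$, then $\Delta(x)=Z(x)\le\gamma\rho^h$. Otherwise, $h\le h(x)$ and $h<h_{j(x)}$, so
$$\Delta(x)\le\gamma\rho^h+z_{j(x)}\le2\gamma\rho^h\le\nu\rho^h.$$
Assumption 1 therefore holds.

Extend $\mathcal T$ by the infinite branch of $x^\star$. The extended tree still has at most $K\rho^{-dh}$ cells at depth $h$. For $x\ne x^\star$, let $h^+(x)$ be the depth of its deepest cell containing $x$. The definitions and Lemma 10(1) give $\Delta(x)\ge(\gamma\rho/2)\rho^{h^+(x)}$.

Choose an integer $l$ with $3\nu\rho^l\le\gamma\rho/2$. Every cell counted by $\mathcal N_h(3\nu\rho^h)$ descends from a cell of the extended tree at depth $\max\{h-l,0\}$. Hence $C_0\triangleq K^{l+1}$ suffices. ■

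### A.4. Proof of Theorem 9

**Step 1: Reduction to independent values.** Once its random seed is fixed, the algorithm is a finite decision tree, because rewards are binary. For almost every seed, all branches respect the limit $m$, since every reward sequence has positive probability. The tree involves finitely many points, including the recommendations.

Choose $\bar h$ so large that, with probability at least $1/2$ over the seed, distinct points of this tree lie in distinct cells of depth $\bar h$. Fix such a seed. Given $J$, the values of $Z$ at the relevant points are then independent.

Let $\mathbb P_J$ be the joint law of $Z$ and the rewards. Let $\mathbb P_\circ$ be the reference law in which $Z$ has law $M_{k+1}$, independently, on *all* cells of depth $\bar h$. It does not depend on $J$.

Under each of these laws, the posterior of $Z(x)$ is its prior reweighted by
$$\Lambda_x(z)\triangleq\prod_l(1+z\xi_l).$$
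The product runs over the past evaluations of $x$. We have $\xi_l=-1/q(x)$ for a reward $1$ and $\xi_l=1/(1-q(x))$ for a reward $0$. Note that $|\xi_l|\le4$, and let $\Xi_x\triangleq\sum_l\xi_l$.

We use $|1+y|\le\exp(\operatorname{Re}y+|y|^2/2)$ for complex $y$, and $|\log(1+y)-y|\le y^2$ for real $|y|\le1/2$. Since there are at most $m$ factors,
$$|\Lambda_x(z)|\le e^{\sigma|\Xi_x|+8}\qquad\text{for complex }|z|\le\sigma,\tag{9}$$
$$|\log\Lambda_x(z)|\le2\varepsilon|\Xi_x|+\tfrac14\qquad\text{for }z\in[0,2\varepsilon].\tag{10}$$

**Step 2: Information in one evaluation.** Fix the history before round $t$. Write $\Lambda\triangleq\Lambda_{x_t}$, $W_t\triangleq\sigma|\Xi_{x_t}|$, and $j\triangleq j(x_t)$. If $j=0$, take $M_0\triangleq\delta_{Z(x_t)}$. Let $b$ and $b'$ be the posterior means of $Z(x_t)$ under $\mathbb P_\circ$ and $\mathbb P_J$.

The polynomial $F(z)\triangleq(z-b)\Lambda(z)$ satisfies $M_{k+1}[F]=0$. Therefore
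$$b'-b=\frac{M_j[F]}{M_j[\Lambda]}=-\frac{\sum_{i=j+1}^{k+1}D_i[F]}{M_j[\Lambda]}.$$
The point $x_t$ has been evaluated at most $m-1$ times, so $F$ has degree at most $m$. Hence only the indices $i\le k'\triangleq\min\{k+1,m\}$ contribute.

By (9) and Cauchy's estimates, the coefficient of $z^l$ in $F$ is at most $2e^{W_t+8}\sigma^{1-l}$ in absolute value. On $[0,\sigma/8]$, the terms of degree at least $i$ therefore sum to $O(\sigma e^{W_t}(z/\sigma)^i)$. Lemma 10(2) gives
$$|D_i[F]|\lesssim\sigma e^{W_t}\,\frac{z_1\cdots z_i}{\sigma^i}.$$
By (10), $M_j[\Lambda]\gtrsim e^{-W_t}$. Both conditional reward means lie in $[3/8,3/4]$, so their Bernoulli divergence is $O((b'-b)^2)$. It is thus at most a constant times
$$\sigma^2e^{4W_t}\sum_{i=1}^{k'}\Big(\frac{z_1\cdots z_i}{\sigma^i}\Big)^2\mathbf 1\{x_t\in J_i\}.\tag{11}$$

**Step 3: Control of adaptive replication.** The learner could favor points where $W_t$ is large. We show that nevertheless
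$$\mathbb E_\circ\sum_{t=1}^ne^{4W_t}\lesssim n.\tag{12}$$
Under $\mathbb P_\circ$, the next increment $\xi$ has conditional mean $b/(q(1-q))\in[0,\sigma]$ and a range of length at most $16/3$. By Hoeffding's lemma, the conditional means of $e^{\pm4\sigma\xi}$ are at most $e^{61/m}$.

Let $T_x$ be the current number of evaluations of $x$, and define the potential
$$\Phi_x\triangleq\cosh(4\sigma\Xi_x)\,e^{-62T_x/m}.$$
In conditional expectation, evaluating $x$ decreases $\Phi_x$ by at least $(1-e^{-1/m})\Phi_x\ge\Phi_x/(2m)$. The sum $\sum_x(\Phi_x-1)$ starts at $0$ and is always at least $-62n/m$. With $\Phi_{x_t}$ taken just before round $t$, it follows that $\mathbb E_\circ\sum_t\Phi_{x_t}\le124n$. Since $e^{4W_t}\le2e^{62}\Phi_{x_t}$, this proves (12).

**Step 4: The hidden cell is not found.** Draw $J$ uniformly from $\mathcal T_{h_1}$. Then $J_i$ is uniform on $\mathcal T_{h_i}$, so any fixed point belongs to $J_i$ with probability at most $\rho^{dh_i}\lesssim z_i^d$.

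We have $z_1=av_1$ and $z_i\le2v_i$ for all $i\le k'$. For $i=k+1\le m$, this uses $\varepsilon<v_{k+1}$. Let $\mathrm{KL}_J$ be the divergence of the law of the rewards under $\mathbb P_\circ$ with respect to their law under $\mathbb P_J$. The chain rule, (11), (12), and (2) give
$$\frac1{|\mathcal T_{h_1}|}\sum_J\mathrm{KL}_J\;\lesssim\;a^2\,n\sigma^2\sum_{i=1}^{k'}\pi_i^2v_i^d\;=\;k'a^2,$$
with a constant independent of $a$. Fix $a$ so that this average is at most $1/32$. By Pinsker's and Jensen's inequalities, the average total variation distance between the reward laws is at most $1/8$.

**Step 5: The recommendation may be a hole.** We always have $|\Xi_x|\le4m$. Under $\mathbb P_\circ$, the total drift of $\Xi_x$ is at most $m\sigma=\sqrt m$. Apply Azuma–Hoeffding to each evaluated point, in order of first appearance, and to each possible count. For a numerical constant $c_1$, with $\mathbb P_\circ$-probability at least $7/8$,
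$$|\Xi_{x(n)}|\le c_1\min\{m,\sqrt{m\log n}\}.\tag{13}$$
We finally require $c_0\le3/(8c_1)$. Then (10) and (13) give $|\log\Lambda_{x(n)}|\le1$ on $[0,2\varepsilon]$.

Let $\mathcal E_J$ be the event that (13) holds and $x(n)\notin J_{k+1}$. It depends only on the rewards. Since $|\mathcal T_{h_{k+1}}|\ge2$, the average of $\mathbb P_\circ[\mathcal E_J]$ over $J$ is at least $3/8$. By Step 4, the average of $\mathbb P_J[\mathcal E_J]$ is at least $1/4$.

On $\mathcal E_J$, the prior of $Z(x(n))$ under $\mathbb P_J$ is $M_{k+1}$. The posterior probability that $Z(x(n))>\varepsilon$ is therefore at least $e^{-2}M_{k+1}(z>\varepsilon)$. Moreover, $S_n\ge Z(x(n))$. Averaging over the seed, $J$, and $Z$, the failure probability is at least
$$\frac12\cdot\frac14\cdot e^{-2}\,M_{k+1}(z>\varepsilon)\;\gtrsim\;\frac{v_1\cdots v_k}{\varepsilon^k},$$
by Lemma 10(3). Some realization of $f$ attains at least this average, and it belongs to $\mathcal F$ by Lemma 11. ■
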